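\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde{O}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\diam}{diam}

\title{Clustering under Perturbation Stability\\ in Near-Linear Time in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A clustering instance is $\alpha$-stable if stretching its distances by arbitrary factors between $1$ and $\alpha$ never changes the optimal clustering. Agarwal, Chang, Munagala, Taylor, and Welzl solved stable Euclidean $k$-median, $k$-means, and $k$-center instances exactly in $\tO(n\operatorname{poly}k+f(k))$ time, for constant dimension $d$ and $\alpha\ge2+\sqrt3$. We remove the restriction on the dimension, weaken the stability assumption, and make the dependence on $k$ additive. For each fixed $\alpha>2$, our randomized algorithms solve all three problems exactly in $\tO(nd+k^{\tau})$ time, where $\tau$ depends only on $\alpha$ and is at most $1+81/\alpha^2$ when $\alpha\ge9$. For $k$-median and $k$-means with centers anywhere in $\R^d$, we obtain $\tO(nd+k^{O(k)})$ time for each fixed $\alpha>1$. The algorithms for these two objectives rest on a way to sample from every optimal cluster, however small, using only $\tO(k)$ samples.
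\end{abstract}

\section{Introduction}

In center-based clustering we are given $n$ points in $\R^d$ and must choose $k$ centers close to them. Closeness is measured by the total distance to the nearest center ($k$-median), the total squared distance ($k$-means), or the largest distance ($k$-center). All three problems are NP-hard. An approximation algorithm is of limited help when the partition itself is wanted, because a solution can overlook a small cluster at almost no cost.

Bilu and Linial~\cite{BL12} and Awasthi, Blum, and Sheffet~\cite{ABS12} proposed to study \emph{$\alpha$-stable} inputs, whose optimal solution survives any distortion of the distances by factors up to $\alpha$. For moderate $\alpha$ these inputs can be clustered exactly in polynomial time. Agarwal, Chang, Munagala, Taylor, and Welzl~\cite{ACMTW} gave the first near-linear time algorithms. Their main theorem assumes that $d$ is constant and $\alpha\ge2+\sqrt3$, and gives time $\tO(n\operatorname{poly}k+f(k))$. Their fastest algorithm takes $O(nk^2+n\operatorname{polylog}n)$ time, with hidden factors exponential in $d$.

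When $d$ and $k$ are both large, even comparing each point with each center is much slower than reading the input. This suggests the following question: \emph{Can a stable instance be clustered exactly in roughly the time needed to read it, even if it has high dimension and polynomially many clusters?}

\subsection{Our Results}

We show that it can. Centers may be restricted to the input points (the \emph{discrete setting}) or unrestricted (the \emph{continuous setting}).

\begin{theorem}\label{T:main}
Let $X$ be a set of $n$ points in $\R^d$, where $d$ and the number of clusters $k$ are part of the input.
\begin{enumerate}
\item[(a)] Fix $\alpha>2$. If the $k$-median, $k$-means, or $k$-center instance on $X$ is $\alpha$-stable, in either setting, then its optimal clustering can be computed with high probability in $\tO(nd+k^{\tau(\alpha)})$ time. The exponent depends only on $\alpha$, and $\tau(\alpha)\le1+81/\alpha^2$ for $\alpha\ge9$.
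\item[(b)] Fix $\alpha>1$. If the continuous $k$-median or $k$-means instance on $X$ is $\alpha$-stable, then its optimal clustering can be computed with high probability in $\tO(nd+k^{O(k)})$ time.
\end{enumerate}
\end{theorem}

As in~\cite{ACMTW}, $\tO$ hides polylogarithmic factors in $n$ and in the spread of $X$, the ratio of its largest to its smallest distance. Hidden constants and exponents may depend on $\alpha$, but not on $d$. For $\alpha\ge9$, the time in part~(a) is near-linear in the input size whenever $k\le n^{1-81/\alpha^2}$. The theorem summarizes four algorithms.

\begin{description}
\item[Dynamic Programming.] Section~\ref{S:dp} solves $k$-median and $k$-means for $\alpha>2$ in time $\tO(nd+k^3+\min\{nk,k^{O(1)}\})$. In fixed dimension the time is $\tO(n+k^3)$.
\item[Single Linkage.] Section~\ref{S:link} solves the same problems for $\alpha\ge9$ in time $\tO(nd+k^{1+81/\alpha^2})$. In fixed dimension the time is $\tO(n)$ for all $k$.
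\item[Greedy Covers.] Section~\ref{S:center} proves part~(a) for $k$-center. In fixed dimension the time is $\tO(n)$ for all $k$ and all $\alpha>2$.
\item[Compression.] Section~\ref{S:compress} proves part~(b). It shrinks the instance to size $\tO(k^{O(1)})$ in $\tO(nd+k^{O(1)})$ time and then searches exhaustively.
\end{description}

\begin{remark}
Suppose two points of $X$ are at distance $1$ and all other distances exceed $\alpha$. For $k=n-1$ this instance is $\alpha$-stable, since joining that pair is cheapest under every perturbation. Stable clustering therefore contains the closest-pair problem with gap $\alpha$, for which the best bounds we know have the form $n^{1+\Theta(1/\alpha^2)}$~\cite{AI,ALRW}. An exponent $\tau(\alpha)=1+o(1/\alpha^2)$ would improve them. We have not optimized the constant $81$, and our $\tau(\alpha)$ tends to infinity as $\alpha$ approaches $2$. Our algorithms are Monte Carlo, whereas the dynamic program of~\cite{ACMTW} is deterministic and independent of the spread. We leave the discrete setting with $\alpha\le2$ open.
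\end{remark}

\subparagraph*{Techniques.}
The usual consequence of stability, center proximity, compares distances in neighboring clusters. We also compare costs of clusters that may be far apart: serving any cluster from another cluster's center costs a constant fraction of the cost of the \emph{most expensive} cluster (Lemma~\ref{L:balance}). Thus a single cost scale fits the whole instance. Crude density estimates at that scale give a sample of $\tO(k)$ points that reaches every cluster. We can afford polylogarithmic errors in these estimates, so grids suffice in any dimension.

The sample may contain no optimal center, nor any point close to one. However, a perturbation can turn a typical point of a cluster into its center. This lets us show, for every $\alpha>2$, that sampled points have the separation property needed by spanning-tree algorithms (Lemma~\ref{L:hub}). The other points are then handled by approximate nearest-neighbor queries to the sample. Since the sample is small, we can spend superlinear preprocessing time on it to get polylogarithmic query time.

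\subsection{Related Work}

Awasthi et al.~\cite{ABS12} gave polynomial-time algorithms for $\alpha\ge3$ in finite metrics, and for $\alpha\ge2+\sqrt3$ with Steiner points. Balcan and Liang~\cite{BL16} lowered the first threshold to $1+\sqrt2$. It was lowered to $2$ by Balcan, Haghtalab, and White~\cite{BHW} for $k$-center, and by Angelidakis, Makarychev, and Makarychev~\cite{AMM} for general center-based objectives. Section~\ref{S:dp} runs the spanning-tree dynamic program of~\cite{AMM} on a sample. Section~\ref{S:center} builds on the theorem of~\cite{BHW} that an $\alpha$-approximation for $\alpha$-stable $k$-center induces the optimal clustering, which already gives $O(nkd)$ time for $\alpha\ge2$. From~\cite{ACMTW} we take the ideas of switching to a convenient nearby metric and of maintaining cluster costs along Kruskal's algorithm.

For every $\alpha>1$, Friggstad, Khodamoradi, and Salavatipour~\cite{FKS} solve stable $k$-median and $k$-means in doubling metrics in polynomial time, with an exponent that grows with the dimension; see also~\cite{KMZ}. Deshpande, Louis, and Singh~\cite{DLS} find the best $\alpha$-center proximal $k$-means clustering in any dimension. Their time is $nd$ times a factor exponential in $k$ and in either the imbalance of the cluster sizes or the spread of the centers. Theorem~\ref{T:main}(b) uses full stability and has no exponential dependence on either quantity. Lemma~\ref{L:balance} resembles the weak deletion stability assumed in~\cite{ABS10}, with the cost of one cluster in place of the total cost.

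Fast algorithms that approximate the cost are known in low dimension~\cite{CFS,CKSS}, for small $k$~\cite{BHI,KSS}, and in high dimension~\cite{CLNSS}. Their guarantees do not imply exact recovery.

\section{Definitions and Preliminaries}\label{S:prelim}

\subparagraph*{Clustering.}
Let $\delta$ be the Euclidean distance, and assume $2\le k<n$. The set of allowed centers is $\mathcal C=X$ in the discrete setting and $\mathcal C=\R^d$ in the continuous setting. A set $S\subseteq\mathcal C$ of $k$ centers costs $\sum_{p\in X}\delta(p,S)^z$, where $z=1$ for $k$-median and $z=2$ for $k$-means. For $k$-center it costs $\max_p\delta(p,S)$. Sending each point to a nearest center gives a clustering \emph{induced} by $S$. We write $\cost(Y,x)=\sum_{p\in Y}\delta(p,x)^z$.

Our algorithms are given $\alpha$ and output a partition. They run on a real RAM with the floor function and random reals. ``With high probability'' means with probability $1-O(1/n)$. We scale $X$ so that its distances lie in $[1,\Delta]$, where $\Delta$ is at most $n^{O(1)}$ times the spread. Such a scaling can be read off from a projection to a random Gaussian line, which with high probability distorts all distances by at most $n^{O(1)}$.

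\subparagraph*{Stability.}
An \emph{$\alpha$-perturbation} is any function $\tilde\delta$ on $X\times\mathcal C$ with $\delta\le\tilde\delta\le\alpha\delta$. As in~\cite{ACMTW}, it need not be symmetric or a metric. An instance is \emph{$\alpha$-stable} if there is a partition $O=\{X_1,\dots,X_k\}$ such that, under every $\alpha$-perturbation, every clustering induced by an optimal center set equals $O$. (In~\cite[Lemmas~2.1 and~2.2]{ACMTW}, uniqueness is derived for factors below $\alpha$ instead of being part of the definition.)

Except in Section~\ref{S:center}, the objective is $k$-median or $k$-means and the instance is $\alpha$-stable. Fix an optimal center $c_i$ for each $X_i$, and put
\[
n_i=|X_i|,\qquad o_i=\cost(X_i,c_i),\qquad \lambda=\max_i o_i>0,\qquad g_i=\delta(X_i,X\setminus X_i),\qquad \beta=\alpha^z.
\]
An \emph{assignment} is a map $X\to\mathcal C$ with at most $k$ values. An assignment of minimum cost uses exactly $k$ centers and sends each point to a nearest one, so its clustering is $O$. This gives the form of stability that we use most.
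\begin{quote}
$(\star)$\quad Under an $\alpha$-perturbation, let $x_i$ be any best single center for $X_i$. Then sending each $X_i$ to $x_i$ is an optimal assignment. In particular, the $x_i$ are distinct.
\end{quote}
Whenever we use $(\star)$, each $\tilde\delta(p,\cdot)$ is a multiple of $\delta(p,\cdot)$ lowered at finitely many centers, so all minima are attained.

\subparagraph*{Metric approximations.}
The next lemma extends~\cite[Lemma~2.2]{ACMTW} by also restricting the centers.

\begin{lemma}\label{L:restrict}
Let $\kappa\ge1$ and $(1+\eps)\kappa\le\alpha$. Suppose a finite set $F\subseteq\mathcal C$ contains, for each $i$, a point $f$ with $\cost(X_i,f)\le\kappa^zo_i$. If $\delta\le\delta'\le(1+\eps)\delta$ on $X\times F$, then every assignment $X\to F$ of minimum $\delta'$-cost has clustering $O$.
\end{lemma}

\begin{proof}
Extend $\delta'$ to an $\alpha$-perturbation by using $\alpha\delta$ for centers outside $F$. These centers cost at least $\beta o_i$ for $X_i$, while some center in $F$ costs at most $\beta o_i$. By $(\star)$, some optimal assignment uses only $F$. Hence every minimum-cost assignment into $F$ is optimal.
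\end{proof}

Throughout, $\eps\le1$ is a positive constant that is small enough in terms of $\alpha$. Project $X$ by a Gaussian matrix with $t=O(\eps^{-2}\log n)$ rows, in $\tO(nd)$ time. Let $\delta_1$ and $\delta_2$ be the suitably scaled $L_1$- and $L_2$-distances between the images. By Gaussian concentration~\cite{JL}, with high probability both lie between $\delta$ and $(1+\eps)\delta$ on all pairs of $X$. We condition on this event.

The quantity $\delta_z(p,x)^z$ is a sum over coordinates. For $A\subseteq X$, keep one balanced search tree per coordinate, storing subtree sizes, sums, and sums of squares. This \emph{cost structure} inserts a point into $A$, or evaluates $\sum_{p\in A}\delta_z(p,x)^z$ for any $x\in X$, in $\tO(1)$ time.

\subparagraph*{Center proximity.}
Center proximity~\cite{ABS12} says that $\delta(p,c_j)\ge\alpha\delta(p,c_i)$ for $p\in X_i$ and $j\ne i$. It is the case $x=c_i$, $y=c_j$ of the following lemma.

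\begin{lemma}\label{L:prox}
Let $p\in X_i$ and $j\ne i$. Suppose $x,y\in\mathcal C$ satisfy
\[
\cost(X_i\setminus\{p\},x)+\beta\,\delta(p,x)^z\le\beta o_i
\qquad\text{and}\qquad \cost(X_j,y)\le\beta o_j.
\]
Then $x\ne y$ and $\delta(p,y)\ge\alpha\,\delta(p,x)$.
\end{lemma}

\begin{proof}
Keep the distances from $X_i\setminus\{p\}$ to $x$ and from $X_j\cup\{p\}$ to $y$. Multiply all others by $\alpha$. Then $y$ is a best center for $X_j$, and at least one of $x,y$ is a best center for $X_i$. By $(\star)$, $y$ cannot be best for both clusters. So $x\ne y$, and an optimal assignment sends $X_i$ to $x$ and $X_j$ to $y$. Hence $\alpha\delta(p,x)=\tilde\delta(p,x)\le\tilde\delta(p,y)=\delta(p,y)$.
\end{proof}

Center proximity has the following standard consequences, proved in Appendix~\ref{A:sep}. For $p\in X_i$, $q\in X_j$, and $i\ne j$,
\begin{gather}
\delta(p,q)\ge(\alpha-1)\,\delta(p,c_i),\qquad \delta(p,q)\ge(1-1/\alpha)\,\delta(p,c_j),\label{E:sep}\\
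\diam X_i\le\frac{2(\alpha+1)}{(\alpha-1)^2}\,\delta(p,q),\qquad
\max_{p'\in X_i}\delta(p',c_j)\le\frac{\alpha(\alpha+1)}{(\alpha-1)^2}\,\delta(p,q).\label{E:diam}
\end{gather}

\subparagraph*{Nearest neighbors.}
A \emph{$\gamma$-nearest neighbor} of $p$ in $F$ is a point $f\in F$ with $\delta(p,f)\le\gamma\delta(p,F)$.

\begin{lemma}\label{L:ann}
For each fixed $\gamma>1$ there is a constant $\rho(\gamma)$, with $\rho(\gamma)\le9/\gamma^2$ for $\gamma\ge3$, such that the following holds when $\eps$ is small enough. Given the projection of $X$, any $F\subseteq X$ can be preprocessed in $\tO(|F|^{1+\rho(\gamma)})$ time so that, with probability $1-n^{-\omega(1)}$, a $\gamma$-nearest neighbor in $F$ of each $p\in X$ is found in $\tO(1)$ time.
\end{lemma}

Polylogarithmic query time with polynomial space is due to~\cite{IM,KOR}, and space exponent $1+O(1/\gamma^2)$ with subpolynomial query time to~\cite{Kap,ALRW}. Appendix~\ref{A:ann} proves the version above. Let $Q_\gamma$ be the time to preprocess $\tO(k)$ points and answer $n$ queries. Using either Lemma~\ref{L:ann} or a linear scan under $\delta_2$,
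\[
Q_\gamma=\tO\bigl(\min\{n+k^{1+\rho(\gamma)},\ nk\}\bigr).
\]
In fixed dimension, $m$ points can be preprocessed in $O(m\log m)$ time for $O(\log m)$-time queries~\cite{AMNSW}, so there $Q_\gamma=\tO(n)$.

\section{Sampling from Every Cluster}\label{S:sample}

We would like to sample each point of $X_i$ with probability about $1/n_i$, without knowing the clusters. In this section we find probabilities that are at least as large and whose sum is not much larger. Let $\theta=2$ in the discrete setting and $\theta=1$ in the continuous setting, and assume $\alpha>\theta$.

\begin{theorem}\label{T:weights}
In $\tO(nd)$ time we can compute weights $w_p$ such that, with high probability, $w_p\ge1/n_i$ for all $i$ and all $p\in X_i$, and $\sum_pw_p=O(k\log^3n)$.
\end{theorem}

\subsection{A Common Cost Scale}

\begin{lemma}\label{L:balance}
For all $i\ne l$ we have $\cost(X_i,c_l)\ge(\beta-\theta^z)\lambda/3$. Consequently $n_ig_i^z=\Omega(\lambda)$ for all $i$.
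\end{lemma}

\begin{proof}
Let $o_j=\lambda$. If $j=i$, center proximity gives $\cost(X_i,c_l)\ge\beta\lambda$, so assume $j\ne i$. We perturb only distances from points of $X_j$. We will find a center $y$ and a partition $X_j=A\cup B$ such that serving $A$ from $c_j$ and $B$ from $y$ saves at least some amount $G$ over every single center for $X_j$. Splitting $X_j$ in this way and moving $X_i$ to $c_l$ uses at most $k$ centers. By $(\star)$ this cannot beat $O$, and so $\cost(X_i,c_l)\ge G$.

Write $u_p=\delta(p,c_j)^z$ for $p\in X_j$, and $u(\cdot)$ for sums of these values. If some $u_p$ exceeds $\lambda/3$, multiply all distances from $X_j$ by $\alpha$ and take $y=p$ and $B=\{p\}$. This saves at least $\beta\lambda/3$.

Otherwise choose $y\in\mathcal C\setminus\{c_j\}$ so that $v_p=\delta(p,y)^z$ is at most $\vartheta^zu_p$ for all $p\in X_j\setminus\{c_j\}$. In the discrete setting, the point of $X_j\setminus\{c_j\}$ nearest to $c_j$ works with $\vartheta=2$. In the continuous setting, for any $\vartheta\in(1,\alpha)$, a point close enough to $c_j$ works.

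Sort $X_j$ by decreasing $v_p/u_p$, placing $c_j$ first if it lies in $X_j$. Let $A$ be the shortest prefix with $u(A)\ge\lambda/3$, and let $B$ be the rest. Then $u(B)\ge\lambda/3$. Also $v(A)\ge u(A)$: otherwise $v_p<u_p$ throughout $B$, and $y$ would be a better center than $c_j$.

Keep the distances from $A$ to $c_j$ and from $B$ to $y$, and multiply the other distances from $X_j$ by $\alpha$. The split costs $T=u(A)+v(B)\le\vartheta^z\lambda$. A single center costs
\begin{align*}
u(A)+\beta u(B)&\ge T+(\beta-\vartheta^z)\,u(B)&&\text{if it is }c_j,\\
\beta v(A)+v(B)&\ge T+(\beta-1)\,u(A)&&\text{if it is }y,\\
\text{at least }\beta\lambda&\ge T+(\beta-\vartheta^z)\,\lambda&&\text{otherwise.}
\end{align*}
So we may take $G=(\beta-\vartheta^z)\lambda/3$. In the continuous setting, let $\vartheta\to1$.

Finally, let $X_l$ be the cluster nearest to $X_i$. By~\eqref{E:diam}, $\cost(X_i,c_l)=O(n_ig_i^z)$, which gives the second claim.
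\end{proof}

\subsection{Computing the Weights}

Our weights are rough versions of the radii of Mettu and Plaxton~\cite{MP}, which have been estimated by counting and used for sampling in facility location~\cite{BCIS,CJKVY}. Lemma~\ref{L:balance} lets us bound them cluster by cluster.

\begin{proof}[Proof of Theorem~\ref{T:weights}]
Let $r$ range over the powers of two in $[1/2,\Delta]$. In the projected space $(\R^t,\delta_2)$, take $t+1$ grids with cells of side $r/\sqrt t$, shifted in every coordinate by $0,\frac1{t+1},\dots,\frac t{t+1}$ times the side, as in~\cite{Chan}. Let $N(p,r)$ be the largest number of points of $X$ in one of the $t+1$ cells containing $p$. Sorting gives all these counts in $\tO(n)$ time.

Each coordinate of $p$ is less than $\frac1{2(t+1)}$ of a side from a cell wall in at most one grid, so in some grid none is. With $K=5(t+1)\sqrt t$, it follows that
\[
|\{q\in X:\delta(p,q)\le r/K\}|\ \le\ N(p,r)\ \le\ |\{q\in X:\delta(p,q)\le r\}|.
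\]
For $\mu>0$ define
\[
w_p(\mu)=\max_r\ \min\Bigl\{\frac1{N(p,r)},\ \frac{r^z}{\mu}\Bigr\},
\]
and let $\mu^*=\min_in_ig_i^z/4$, which lies in $[1/4,n\Delta^2]$.

Suppose $\mu\le\mu^*$ and $p\in X_i$. For the scale $r\in[g_i/2,g_i)$ we have $N(p,r)\le n_i$ and $r^z/\mu\ge1/n_i$. Hence $w_p(\mu)\ge1/n_i$.

Suppose $\mu\ge\mu^*/2$, so that $\mu=\Omega(\lambda)$ by Lemma~\ref{L:balance}. For $p\in X_i$ put $a_p=\delta(p,c_i)+(2o_i/n_i)^{1/z}$. By Markov's inequality, at least half of $X_i$ lies within distance $a_p$ of $p$. So $N(p,r)\ge n_i/2$ whenever $r\ge Ka_p$, and therefore $w_p(\mu)\le2/n_i+(Ka_p)^z/\mu$. Since $\sum_{p\in X_i}a_p^z\le6o_i$,
\[
\sum_{p\in X_i}w_p(\mu)\le2+6K^2o_i/\mu\le C_\alpha K^2
\]
for a constant $C_\alpha$ determined by $\alpha$.

The algorithm tries $\mu=\frac14,\frac12,1,\dots$ and returns the first weights whose sum is at most $C_\alpha K^2k$. By the second case it stops at some $\mu\le\mu^*$, and then the first case applies.
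\end{proof}

\subparagraph*{The sample.}
From now on, $F$ contains each $p\in X$ independently with probability $\min\{1,w_p\log^2n\}$. With high probability $m=|F|=O(k\log^5n)$, and we abort otherwise. A fixed set of at least $\eta n_i$ points of $X_i$ is missed by $F$ with probability at most $\exp(-\eta\log^2n)$.

\section{Dynamic Programming on the Sample}\label{S:dp}

We show that $F$ contains a substitute for each optimal center, and then reduce the problem to a spanning tree of $F$.

\begin{theorem}\label{T:dp}
For each fixed $\alpha>2$ there is a constant $\gamma>1$ such that $\alpha$-stable $k$-median and $k$-means instances, in either setting, can be solved with high probability in $\tO(nd+k^3+Q_\gamma)$ time.
\end{theorem}

\subsection{Hubs}

Call the $\lceil\eta n_i\rceil$ points of $X_i$ nearest to $c_i$ its \emph{hubs}, with ties broken in a fixed way.

\begin{lemma}\label{L:hub}
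For each $\alpha>2$ there are $\eta>0$, $\kappa<\alpha$, and $\gamma_0>1$ such that every hub $s$ of $X_i$ satisfies
\[
\cost(X_i,s)\le\kappa^zo_i\qquad\text{and}\qquad \delta(p,q)\ge\gamma_0\,\delta(p,s)\quad\text{for all }p\in X_i,\ q\in X\setminus X_i.
\]
\end{lemma}

\begin{proof}
Take $\eta\le1/100$ small enough in terms of $\alpha$, and put $\kappa=1+1/(1-2\eta)<\alpha$. Let $a=\delta(s,c_i)$. Fewer than $\eta n_i$ points of $X_i$ are strictly closer to $c_i$ than $s$ is, and none is if $n_i\le1/\eta$. So every $Z\subseteq X_i$ with $|Z|\ge n_i-2$ satisfies
\begin{equation}\label{E:Z}
\cost(Z,c_i)\ge(1-2\eta)|Z|a^z,\qquad \cost(Z,s)\le\kappa^z\cost(Z,c_i).
\end{equation}
The second inequality follows from the first by Minkowski's inequality. Taking $Z=X_i$ proves the first claim.

For the second claim, assume $p\ne s$ and $q\in X_j$. Put $b=\delta(p,c_i)$, $\ell=\delta(p,q)$, and $u=\cost(X_i\setminus\{p,s\},c_i)$. Then $o_i=u+a^z+b^z$ and $\delta(p,s)\le a+b$. If
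\begin{equation}\label{E:H}
\kappa^zu+\beta(a+b)^z\le\beta o_i,
\end{equation}
then by~\eqref{E:Z} Lemma~\ref{L:prox} applies with $x=s$ and $y=c_j$. It gives $\delta(p,c_j)\ge\alpha\delta(p,s)$, and~\eqref{E:sep} yields $\ell\ge(\alpha-1)\delta(p,s)$.

\smallskip\noindent\emph{$k$-median.} Inequality~\eqref{E:H} holds because $\kappa\le\alpha$.

\smallskip\noindent\emph{Discrete $k$-means.} If $a\le\sqrt\eta\,b$, then~\eqref{E:sep} gives $\ell\ge\frac{\alpha-1}{1+\sqrt\eta}\delta(p,s)$, and this factor exceeds $1$ for small $\eta$. Otherwise $a>0$. Since $c_i\in X_i$, this forces $n_i>1/\eta$. Then $u\ge a^2/(2\eta)$ by~\eqref{E:Z}, and so $ab\le a^2/\sqrt\eta\le2\sqrt\eta\,u$. Inequality~\eqref{E:H} reads $2\beta ab\le(\beta-\kappa^2)u$. It holds for small $\eta$, because $\kappa^2\to4<\beta$.

\smallskip\noindent\emph{Continuous $k$-means.} Here $c_i$ is the centroid, so $\cost(X_i,x)=o_i+n_i\delta(x,c_i)^2$ for all $x$. Put $e=\delta(q,c_j)$ and $U=o_i-b^2$. We have $U\ge a^2$, and $U\ge0.98(n_i-1)a^2$ by~\eqref{E:Z}. The vectors from $c_i$ to the points of $X_i\setminus\{p\}$ sum to $c_i-p$, so $U\ge b^2/(n_i-1)$ by Cauchy--Schwarz. Hence $ab\le1.02\,U$ and $n_ia^2\le2.05\,U$.

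Let $x$ lie at distance $a/3$ from $c_i$, directly opposite $p$, so that $\delta(p,x)=b+a/3$. The condition on $x$ in Lemma~\ref{L:prox} becomes
\[
n_ia^2/9\le(\beta-1)\,(U-2ab/3-a^2/9).
\]
It holds, since the left side is at most $0.23\,U$ and the right side is at least $0.6\,U$. With $y=c_j$ the lemma gives
\begin{equation}\label{E:one}
\ell+e\ge\delta(p,c_j)\ge\alpha(b+a/3).
\end{equation}

Next, by~\eqref{E:Z}, every $y$ in the ball of radius $5a/3$ about $c_i$ has $\cost(X_i,y)\le4o_i\le\beta o_i$. Apply Lemma~\ref{L:prox} to $q$, with the two clusters exchanged and $x=c_j$. For every such $y$ we get $y\ne c_j$ and $\delta(q,y)\ge2e$. Thus $q$ lies outside the ball, as otherwise $y=q$ would give $e=0$ and $y=c_j$. Taking $y$ nearest to $q$,
\begin{equation}\label{E:two}
\ell+b\ge\delta(q,c_i)\ge5a/3+2e.
\end{equation}
Adding twice~\eqref{E:one} to~\eqref{E:two} gives
\[
3\ell\ge(2\alpha-1)\,b+\frac{2\alpha+5}3\,a\ge\frac{2\alpha+5}3\,(a+b).
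\]
So $\ell\ge\frac{2\alpha+5}9\delta(p,s)$, and this factor exceeds $1$.
\end{proof}

\subsection{Efficient Implementation}

Fix $1<\gamma<\gamma_0$, and let $1+\eps\le\min\{\gamma,\alpha/\kappa\}$.

\subparagraph*{Algorithm.}
\begin{enumerate}
\item Draw the sample $F$. Attach each $p\in X$ to a $\gamma$-nearest neighbor in $F$, and let $Y_f$ be the set of points attached to $f$.
\item Use cost structures to compute $M(f,x)=\sum_{p\in Y_f}\delta_z(p,x)^z$ for all $f,x\in F$.
\item Compute a minimum spanning tree $T$ of $F$ under $\delta_2$.
\item Cut $k-1$ edges of $T$ and give each component a center in $F$, so as to minimize $\sum_fM(f,x_f)$, where $x_f$ is the center of the component of $f$. For each component, output the union of its sets $Y_f$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{T:dp}]
With high probability $F$ contains a hub $s_i$ of each $X_i$. By Lemma~\ref{L:hub}, step~1 then attaches every point to a member of its own cluster.

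Each $F\cap X_i$ is connected in $T$, by the argument of~\cite{AMM}. Otherwise some tree path from $F\cap X_i$ to $s_i$ leaves $X_i$ along an edge $pq$ with $p\in X_i$ and $q\notin X_i$. This edge lies on the tree path from $p$ to $s_i$. Yet $\delta_2(p,s_i)<\delta_2(p,q)$ by Lemma~\ref{L:hub}, contradicting the minimality of $T$.

Every choice in step~4 describes an assignment $X\to F$, and the objective is its $\delta_z$-cost. By Lemmas~\ref{L:restrict} and~\ref{L:hub}, the minimum-cost assignments into $F$ have clustering $O$. By the previous two paragraphs they are among the choices in step~4. Hence step~4 returns one of them.

Step~1 takes $\tO(nd+Q_\gamma)$ time, and steps~2 and~3 take $\tO(n+m^2)$ time. For step~4, root $T$. Let $D_v[x,j]$ be the least cost of the processed part of the subtree of $v$, given that it has $j$ cut edges and that $v$ has center $x$. Initially $D_v[x,0]=M(v,x)$, and all other entries are infinite. A finished child $w$ is added by
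\[
D_v[x,j]\gets\min_{j_1+j_2=j}\Bigl(D_v[x,j_1]+\min\bigl\{D_w[x,j_2],\ \min_{x'}D_w[x',j_2-1]\bigr\}\Bigr).
\]
After tabulating the innermost minima, joining parts of $m_1$ and $m_2$ vertices takes $O(mm_1m_2)$ time. Each pair of vertices is joined once, so the total is $O(m^3)=\tO(k^3)$.
\end{proof}

\section{Single Linkage for Larger Stability}\label{S:link}

For larger $\alpha$, Lemma~\ref{L:balance} tells a subset of a cluster from a union of clusters by cost alone. This makes the dynamic program unnecessary.

\begin{theorem}\label{T:link}
For fixed $\alpha\ge9$, $\alpha$-stable $k$-median and $k$-means instances, in either setting, can be solved with high probability in $\tO(nd+Q_{\alpha/3})\le\tO(nd+k^{1+81/\alpha^2})$ time.
\end{theorem}

Define the \emph{score} of a set $A\subseteq X$ as $\psi(A)=\frac1{|A|}\sum_{x\in A}\cost(A,x)$.

\begin{lemma}\label{L:score}
Let $\alpha\ge9$. If $A$ is contained in a cluster, then $\psi(A)\le2\lambda$. If $A$ is a union of at least two clusters, then $\psi(A)\ge\frac{56}{27}\lambda$.
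\end{lemma}

\begin{proof}
If $A\subseteq X_j$, then $\psi(A)\le2\cost(A,c_j)\le2\lambda$. For $z=1$ this is the triangle inequality. For $z=2$ it holds because $\psi(A)$ is twice the cost of $A$ at its centroid.

In the second case, let $x\in A\cap X_l$ and let $X_i\subseteq A$ be another cluster. By~\eqref{E:sep} and Lemma~\ref{L:balance},
\[
\cost(A,x)\ge(8/9)^z\cost(X_i,c_l)\ge(8/9)^z(9^z-2^z)\lambda/3\ge\tfrac{56}{27}\lambda.\qedhere
\]
\end{proof}

\subparagraph*{Algorithm.}
Draw the sample $F$, and start with a graph on $X$ consisting of an arbitrary spanning path. For each $j=0,\dots,\lceil\log_2m\rceil$, repeat the following $\log^2n$ times: keep each point of $F$ independently with probability $2^{-j}$, and join every $p\in X$ to an $(\alpha/3)$-nearest neighbor among the kept points, if there are any.

Run Kruskal's algorithm on this graph with lengths $\delta_2$. The components that arise form a binary tree of subsets of $X$. Compute their scores with $\delta_z$ in place of $\delta$, delete the $k-1$ nodes of highest score, and output the maximal remaining sets.

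\begin{proof}[Proof of Theorem~\ref{T:link}]
Since $\alpha\ge9$, inequality~\eqref{E:diam} gives $g_i>(\alpha/3)\diam X_i$. With high probability $m_i=|F\cap X_i|\ge1$ for every $i$. A trial with $j=\lceil\log_2m_i\rceil$ keeps exactly one point of $X_i$ with probability at least $1/6$, and in that case all of $X_i$ is joined to this point. So with high probability each cluster induces a connected subgraph.

Under $\delta_2$, every edge inside $X_i$ is shorter than every edge leaving it. Hence each $X_i$ is a node of the binary tree. These $k$ nodes have exactly $k-1$ proper ancestors, each a union of at least two clusters. Every other node is contained in a cluster. If $(1+\eps)^2<28/27$, Lemma~\ref{L:score} shows that the algorithm deletes exactly the proper ancestors.

The graph has $\tO(n)$ edges and is built in $\tO(nd+Q_{\alpha/3})$ time. For each component $A$ we keep a cost structure and the sum $\sum_{p,x\in A}\delta_z(p,x)^z$. At a merge we insert the smaller set into the larger, as in~\cite{ACMTW}, updating the sum with one query per insertion. There are $O(n\log n)$ insertions in all.
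\end{proof}

\section{$k$-Center: Greedy Covers}\label{S:center}

For $k$-center no sample is needed. We implement the threshold method of Hochbaum and Shmoys~\cite{HS} with nearest-neighbor queries.

\begin{theorem}\label{T:center}
Fix $\alpha>2$ and $1<\gamma<\alpha/2$. Then $\alpha$-stable $k$-center instances, in either setting, can be solved with high probability in $\tO(nd+Q_\gamma)$ time.
\end{theorem}

Let $r^*\ge1/2$ be the optimal cost. A \emph{cover} is a set $S\subseteq X$ with $|S|\le k$ and $\delta(p,S)\le\alpha r^*$ for all $p\in X$. Clusters have diameter at most $2r^*$, so every \emph{transversal}, a set with one point from each cluster, is a cover. The next proof uses the perturbation of~\cite{BHW}.

\begin{lemma}\label{L:cover}
(1) Every cover is a transversal. (2) If $p,s\in X_i$ and $q\in X\setminus X_i$, then $\delta(p,q)\ge(\alpha/2)\,\delta(p,s)$.
\end{lemma}

\begin{proof}
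Let $\tilde\delta=\max\{\delta,\min\{\alpha\delta,\alpha r^*\}\}$. This is a nondecreasing function of $\delta$, so the perturbed optimum is $\alpha r^*$. Every cover of size $k$ attains it and therefore induces only $O$ under $\tilde\delta$. Each center is assigned to itself, so such a cover is a transversal.

Suppose a cover $S$ has fewer than $k$ points. It misses some $X_i$. If $|X\setminus X_i|\ge k$, we can extend $S$ to a cover of size $k$ that misses $X_i$, a contradiction. Otherwise $S'=(X\setminus X_i)\cup\{s\}$, for any $s\in X_i$, is a cover of size $k$ containing $S$. Some $p\in X_i$ has $\delta(p,S')\ge r^*$. Then $\tilde\delta(p,s)\ge\alpha r^*\ge\tilde\delta(p,S)$. So $S'$ induces a clustering that separates $p$ from $s$, again a contradiction. This proves~(1).

For~(2), suppose first that $\delta(p,s')\ge r^*$ for some $s'\in X_i$. A transversal through $s'$ and $q$ must assign $p$ to $s'$, so $\tilde\delta(p,q)>\tilde\delta(p,s')\ge\alpha r^*$. Hence $\delta(p,q)>\alpha r^*\ge(\alpha/2)\delta(p,s)$.

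Otherwise $X_i$ lies within distance $r^*$ of $p$. If $\delta(p,q)\le(\alpha-1)r^*$, a transversal through $q$ remains a cover when its point of $X_i$ is removed, contradicting~(1). So $\delta(p,q)>(\alpha-1)r^*\ge(\alpha/2)\delta(p,s)$.
\end{proof}

\subparagraph*{Algorithm.}
Let $2\gamma(1+\eps)^2\le\alpha$. For $R=1,1+\eps,(1+\eps)^2,\dots$, scan $X$ and grow a set $S$, initially empty. Store $S$ in $O(\log k)$ static nearest-neighbor structures whose sizes are distinct powers of two, merging equal sizes~\cite{BS} and using fresh randomness for every rebuild. Add $p$ to $S$ if every structure returns a point at $\delta_2$-distance more than $(1+\eps)\gamma R$ from $p$. Abandon the scan if $|S|>k$. After the first complete scan, assign each point to a $\gamma$-nearest neighbor in $S$.

\begin{proof}[Proof of Theorem~\ref{T:center}]
Consider the first value $R\ge2r^*$. Each structure is correct for all of $X$ at once with probability $1-n^{-\omega(1)}$, so the adaptive choice of $S$ is harmless. A point is then added only if $\delta(p,S)>R$. Thus $S$ receives at most one point per cluster, and this scan would complete.

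The first complete scan therefore has $R\le2(1+\eps)r^*$. Every point is within $(1+\eps)\gamma R\le\alpha r^*$ of its set $S$, so $S$ is a cover. By Lemma~\ref{L:cover}, $S$ is a transversal and every point is assigned within its own cluster. A scan builds $O(k/2^j)$ structures of size $2^j$ for each $j$ and makes $O(n\log k)$ queries. Up to logarithmic factors, this fits each of our bounds on $Q_\gamma$. There are $O(\log\Delta+1)$ scans.
\end{proof}

Theorems~\ref{T:dp}, \ref{T:link}, and~\ref{T:center}, the last with $\gamma=\alpha/3$ when $\alpha\ge9$, prove Theorem~\ref{T:main}(a).

\section{Compression and an Algorithm for Every $\alpha>1$}\label{S:compress}

We return to $k$-median and $k$-means in the continuous setting, where Theorem~\ref{T:weights} holds for all $\alpha>1$. Sample points may now be too expensive as centers, so we use their averages. Finding approximate centers from small samples goes back to~\cite{IKI,BHI,KSS}.

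\subparagraph*{Candidate centers.}
Put $\zeta=\eps/10$ and $h=\lceil2/\zeta^4\rceil$. Let $H$ be the set of averages of $h$-tuples from $F$, with repetition allowed. Then $|H|=(k\log n)^{O(1)}$. We represent each average by its tuple.

\begin{lemma}\label{L:avg}
With high probability, for each $i$ some $f\in H$ has $\cost(X_i,f)\le(1+\eps)^zo_i$.
\end{lemma}

\begin{proof}
Let $a=(o_i/n_i)^{1/z}$. If $a=0$, then $X_i$ is a single point and lies in $F$. Otherwise, by Minkowski's inequality, it suffices to find $f\in H$ with $\delta(f,c_i)\le\eps a$. We first give a distribution $\nu$ on $X_i$, with $\nu(p)=O(1/n_i)$, such that the average of $h$ independent draws is this close to $c_i$ with probability at least $1/2$.

For $z=2$ the uniform distribution works, since the expected squared distance from the average to $c_i$ is $a^2/h$.

For $z=1$, if at least $\zeta n_i$ points lie within $\zeta a$ of $c_i$, take the uniform distribution on them. Otherwise the set $P=\{p\in X_i:\zeta a<\delta(p,c_i)\le a/\zeta\}$ omits at most $2\zeta n_i$ points of $X_i$. Since $c_i$ is a geometric median, there are vectors $u_p$ of length at most $1$ that sum to zero over $X_i$, with $u_p=(p-c_i)/\delta(p,c_i)$ for $p\ne c_i$. Hence $\|\sum_{p\in P}u_p\|\le2\zeta n_i$. On $P$ define
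\[
\nu(p)=\frac1{W\delta(p,c_i)},\qquad\text{where}\quad W=\sum_{p\in P}\frac1{\delta(p,c_i)}\ge\frac{|P|^2}{o_i}\ge\frac{n_i}{2a}.
\]
Then $\nu(p)\le2/(\zeta n_i)$, and the mean of $\nu$ is at distance $\|\sum_{p\in P}u_p\|/W\le4\zeta a$ from $c_i$. The average of $h$ draws has variance at most $a^2/(\zeta^2h)$. So it is within $\zeta a$ of that mean with probability at least $1/2$.

Now draw from $\nu$ a Poisson number of points, with mean $\log^{3/2}n$. With probability $1-n^{-\omega(1)}$, the draws split into $\Omega(\log^{3/2}n)$ disjoint tuples and one of them succeeds. The events that different points are drawn are independent. For large $n$, each has probability at most $\min\{1,(\log^2n)/n_i\}$. We can therefore couple the draws with $F$ so that every drawn point lies in $F$.
\end{proof}

\subparagraph*{Distance profiles.}
We cannot afford all distances between $X$ and $H$. We tabulate approximate distance vectors in a projection to $O(\log|H|)$ dimensions, in the manner of~\cite{IM,KOR}.

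\begin{lemma}\label{L:profile}
In $\tO(nd+k^{O(1)})$ time we can compute a list of $\tO(k^{O(1)})$ vectors in $\R^H$ and match each $p\in X$ to a vector $v(p)$ in the list such that, with high probability, $\delta(p,f)\le v(p)_f\le(1+\eps)\delta(p,f)$ for all $p\in X$ and $f\in H$.
\end{lemma}

\begin{proof}
Let $\xi$ be a constant much smaller than $\eps$. First apply a Gaussian projection to $O(\log n)$ dimensions that stretches the distances in $X\cup H$ by factors in $[1,1+\xi]$. By linearity, the image of $H$ is computed from the image of $F$. For the rest of the proof $\delta$ is the projected distance, and $\delta^+=\max\{\delta,1/8\}$.

Take $J=\log^2n$ further independent Gaussian maps $G$ to dimension $b=O(\xi^{-2}\log|H|)$. Call $G$ \emph{good} for $p$ if it preserves all distances from $p$ to $H$ within $1\pm\xi$. We choose $b$ so that this has probability at least $0.9$. With high probability, more than half of the maps are good for each $p\in X$.

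For each $G$ and each $r=1,2,4,\dots$ up to $8\Delta$, consider the grid in $\R^b$ whose cells have diameter $\xi r$. Tabulate every grid point $y$ within distance $2r$ of $G(H)$, together with the vector $(\max\{\|y-Gf\|,1/8\})_{f\in H}$. By volume, each table has $|H|\cdot O(1/\xi)^b=|H|^{O(1)}$ entries.

Given $p$ and $G$, round $Gp$ to each grid in order of increasing $r$, and stop at the first tabulated point. The rounded point is tabulated whenever $Gp$ is within $r$ of $G(H)$. So if $G$ is good for $p$, the search stops, and either $r=1$ or $Gp$ is more than $r/2$ from $G(H)$. In both cases the rounding error $\xi r$ is $O(\xi)\,\delta^+(p,f)$ for every $f$. The vector found thus agrees with $(\delta^+(p,f))_f$ within a factor $\chi=1+O(\xi)$ in every coordinate.

Call two tabulated vectors \emph{close} if they agree within a factor $\chi^2$ in every coordinate, and precompute this relation. Among the vectors found for $p$, select one that is close to more than $J/2$ of them. This takes $\tO(1)$ time. Any vector from a good map qualifies. Conversely, a vector that qualifies is close to one from a good map, so it is accurate within $\chi^3$.

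If all coordinates of the selected vector exceed $1/4$, then $\delta^+(p,f)=\delta(p,f)$ for all $f$. Otherwise $\delta(p,H)<1/2$. This happens for at most $|H|$ points, because points of $X$ are at least $1$ apart. For these points we compute the distance vectors directly and add them to the list. Finally, multiply all vectors by $\chi^3$.
\end{proof}

\subparagraph*{Algorithm.}
Let $(1+\eps)^2\le\alpha$, and set $\delta'(p,f)=v(p)_f$. Count the points matched to each vector. The $\delta'$-cost of a set of centers can then be evaluated in $\tO(k^{O(1)})$ time. Try every $k$-subset of $H$ and keep the cheapest. Find the nearest center of each vector, and output the resulting partition of $X$.

By Lemmas~\ref{L:avg} and~\ref{L:profile}, Lemma~\ref{L:restrict} applies to $H$ with $\kappa=1+\eps$, so the output is $O$. The number of subsets is $(k\log n)^{O(k)}$. This is at most $k^{O(k)}$ if $\log n\le k^2$, and $n^{o(1)}$ otherwise. We have proved Theorem~\ref{T:main}(b).

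\begin{theorem}
For each fixed $\alpha>1$, continuous $\alpha$-stable $k$-median and $k$-means instances in $\R^d$ can be solved with high probability in $\tO(nd+k^{O(k)})$ time.
\end{theorem}

\appendix
\section{Appendix}

\subsection{Stability Properties}\label{A:sep}

We prove~\eqref{E:sep} and~\eqref{E:diam}; compare~\cite[Appendix~A.1]{ACMTW}. Put $b=\delta(p,c_i)$, $e=\delta(q,c_j)$, $\ell=\delta(p,q)$, and $D=\delta(c_i,c_j)$. Center proximity gives $\alpha b\le\ell+e$ and $\alpha e\le\ell+b$, so $\max\{b,e\}\le\ell/(\alpha-1)$. Together with $\delta(p,c_j)\le\ell+e$, this proves~\eqref{E:sep}. It also gives $D\le b+\ell+e\le\frac{\alpha+1}{\alpha-1}\ell$. Every $p'\in X_i$ satisfies $\alpha\delta(p',c_i)\le\delta(p',c_i)+D$. Hence $\diam X_i\le\frac2{\alpha-1}D$ and $\delta(p',c_j)\le\frac\alpha{\alpha-1}D$, which proves~\eqref{E:diam}.

\subsection{Nearest-Neighbor Queries}\label{A:ann}

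We use two published facts. First, $\R^b$ has a lattice covering by equal balls with density $e^{o(b)}$~\cite{Rog}. Second, among the translates of a ball, the one centered at the origin has the largest measure under a centered Gaussian~\cite{And}.

\begin{proof}[Proof of Lemma~\ref{L:ann}]
We work with the projected points under $\delta_2$. Let $m=|F|$ and $\gamma'=\gamma/(1+\eps)^2>1$. For a radius $r$ we build a table with this property: for any fixed $p$ within distance $r$ of $F$, one lookup returns a point of $F$ within $\gamma'r$ of $p$ with probability at least $1/16$. We build $\log^2n$ independent tables for each power $r$ of $1+\eps$ in $[1,4\Delta]$. A query returns $p$ if $p\in F$, and otherwise the closest point found in any table. It remains to describe one table, and by scaling we may assume $r=1$.

\smallskip\noindent\emph{Construction.} Fix constants $x\in(\gamma'^{-2},1)$ and $\xi>0$, and put $s=x\gamma'^2-1>0$. By the first fact and Stirling's formula, for some constant $b$ there is a lattice $\Lambda\subset\R^b$ with covering radius $\sqrt{sb}$ and determinant at least $(2\pi es)^{b/2}e^{-\xi b}$. Let $D$ be the least multiple of $b$ with $(xe^{1-x})^{D/2}\le1/(8m)$. The product lattice $\Lambda'=\Lambda^{D/b}$ has covering radius $\sqrt{sD}$.

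Let $G$ be a standard Gaussian matrix with $D$ rows, and let $u$ be uniform in a fundamental cell of $\Lambda'$. Store each $f\in F$ at every point of $\Lambda'$ within distance $R=\sqrt{(s+1)D}$ of $Gf+u$, keeping one point of $F$ per lattice point. A query $p$ looks up the lattice point $y$ nearest to $Gp+u$, which is found block by block.

\smallskip\noindent\emph{Size.} A ball of radius $R$ in $\R^D$ has volume at most $(2\pi e(s+1))^{D/2}$. So the expected number of lattice points at which $f$ is stored is at most
\[
e^{\xi D}(1+1/s)^{D/2}=O(m^\rho),\qquad\text{where}\quad\rho=\frac{\ln(1+1/s)+2\xi}{x-1-\ln x}.
\]
We list these points by backtracking over the blocks, each of which offers $D^{O(1)}$ choices. A partial choice is kept only if completing it by nearest lattice points stays within distance $R$. Every kept choice thus leads to an output, and the time is $\tO(1)$ per output. We abandon the table if the number of outputs exceeds $16$ times the bound on its expectation. This has probability at most $1/16$.

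\smallskip\noindent\emph{Correctness.} The rounding error $w=Gp+u-y$ is uniform in the Voronoi cell of $\Lambda'$ and independent of $G$, and $\|w\|^2\le sD$. Writing $v=f-p$, the point $f$ is stored at $y$ exactly when $\|w+Gv\|\le R$.

If $\|v\|\le1$, then $\|Gv\|^2\le D$ with probability at least $1/2$. Independently, $\langle w,Gv\rangle\le0$ with probability at least $1/2$. So $f$ is stored at $y$ with probability at least $1/4$.

If $\|v\|>\gamma'$, then by the second fact and the Chernoff bound, $f$ is stored at $y$ with probability at most
\[
\Pr[\|Gv\|\le R]\le\Pr[\chi^2_D\le xD]\le(xe^{1-x})^{D/2}\le\frac1{8m}.
\]
The lookup therefore succeeds with probability at least $\frac14-\frac18-\frac1{16}=\frac1{16}$.

\smallskip\noindent\emph{The exponent.} For $\gamma\ge3$ take $x=1/4$. As $\eps,\xi\to0$, the exponent $\rho$ tends to
\[
\frac{-\ln(1-4/\gamma^2)}{\ln4-3/4}\ \le\ \frac9{\gamma^2}\cdot\frac{\ln(9/5)}{\ln4-3/4}\ <\ \frac9{\gamma^2}.
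\]
The first inequality holds because $y\mapsto-\ln(1-4y)$ is convex on $[0,1/9]$ and vanishes at $0$. So $\rho\le9/\gamma^2$ once $\eps$ and $\xi$ are small enough.
\end{proof}

\end{document}
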